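# Inverse Reinforcement Learning Is Logistic Regression Along Every Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions arise when the optimal value of an entropy-regularized MDP is restricted to a line of rewards. We show that they are exactly the values of one-step problems with a two-valued reward. For any horizon, any Borel state and action spaces, and any stochastic dynamics, doubling the range of the return suffices for such a representation. Along every line, the loss of min-max inverse reinforcement learning (Min-Max-IRL) is therefore a logistic regression loss. We also determine the best self-concordance constant along lines. Stochastic dynamics raise it by a factor $c_\star\in[1.035,1.065]$, whereas the previous bound grew linearly in the horizon $T$. For mixed derivatives the factor is exactly $T$, so the representation does not extend to planes. As consequences, we remove a factor $T^2$ from the sample size required for the fast rate of Min-Max-IRL, and prove a horizon-free Hellinger guarantee under misspecification.

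## 1 Introduction

Inverse reinforcement learning (IRL) explains demonstrations by a reward under which they are nearly optimal. In the entropy-regularized formulation (Ziebart et al., 2010; Ho & Ermon, 2016), one minimizes the optimal value $J^\star(r)$ minus the average return of the demonstrations. The second term is linear in $r$, so the geometry of the problem is that of the convex function $J^\star$.

Under deterministic dynamics, $J^\star$ is the log-partition function of an exponential family. The self-concordant analysis of logistic regression (Bach, 2010; Ostrovskii & Bach, 2021) then applies, with a constant given by the range of the return. Schlaginhaufen & Kamgarpour (2026), henceforth SK, extend this analysis to stochastic dynamics and obtain $\mathcal O(n^{-1})$ rates from $n$ demonstrations. Their self-concordance constant, however, is larger by a factor $T$, and their sample-size requirement by a factor $T^2$. Related work treats asymptotic inference (van der Laan et al., 2026) and fast rates for regularized adversarial imitation (Zhou et al., 2026).

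There is reason to suspect that this dependence is real. With random transitions, soft-optimal trajectory laws no longer form an exponential family, and their density ratios can compound along a trajectory (Liu, 2026). Density ratios also enter the guarantees for maximum likelihood under misspecification (Rohatgi et al., 2025; SK, Theorem F.4). This raises a basic question: *which loss functions can a long stochastic MDP produce that logistic regression cannot?*

We show that along lines there are none, and that on planes the horizon is fully visible. The statistical analysis of Min-Max-IRL needs only lines.

**Contributions.**

1. In Section 3.1, we prove that along any line of rewards, $J^\star$ equals the value of a one-step logistic bandit whose reward range is twice the range of the return (Theorem 3.1). The identity is exact and holds on the whole line. It also matches all KL divergences, and it gives horizon-free self-concordance of every order.

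2. In Sections 3.2 and 3.3, we find the exact cost of stochastic dynamics for third derivatives. Along lines it is a constant $c_\star\le1.065$, determined by a scalar differential equation (Theorem 3.3). For mixed derivatives it is $T$ (Theorem 3.4).

3. In Section 4, we prove the fast-rate theorem of SK for arbitrary dynamics under the sample-size condition they obtain for deterministic dynamics (Theorem 4.2). We add a Hellinger oracle inequality that involves neither the horizon nor a density ratio, and show that its approximation factor is tight for Min-Max-IRL.

## 2 Problem Statement

### 2.1 Notation

We write $D_{\mathsf{KL}}(P,Q)$ for the KL divergence and $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. Recall that $D_{\mathsf H}^2\le D_{\mathsf{KL}}$. The KL divergence between Bernoulli laws is $\mathrm{kl}(p,q)$, and $\operatorname{Log}$ is the principal logarithm. The symbol $\asymp$ hides universal constants.

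### 2.2 MDP Setup

We use the setting of SK. The MDP has horizon $T$, Borel spaces $\mathcal S$ and $\mathcal A$, initial law $\mathbb P_0$, and transition kernels $\mathbb P_1,\dots,\mathbb P_{T-1}$. A reward $r$ is a sequence of bounded measurable functions $r_t$ on $\mathcal S\times\mathcal A$. Its return on a trajectory $\tau$ is $r(\tau)=\sum_t r_t(s_t,a_t)$.

Fix $\beta>0$ and a finite nonzero measure $\lambda$ on $\mathcal A$. The optimal values are given by $V_{T+1,r}=0$ and

$$
Q_{t,r}=r_t+\mathbb P_tV_{t+1,r},\qquad V_{t,r}(s)=\beta\log\int e^{Q_{t,r}(s,a)/\beta}\lambda(da),\qquad J^\star(r)=\int V_{1,r}\,d\mathbb P_0 .
$$

The soft-optimal policy $\pi^\star_r$ has density $e^{(Q_{t,r}-V_{t,r})/\beta}$ with respect to $\lambda$. We write $P_r$ for its trajectory law and $\mathbb E_r$ for the corresponding expectation.

The *span* $\operatorname{sp}(u)$ of a reward $u$ is the length of the shortest closed interval that contains $u(\tau)$ almost surely under every Markov policy.

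Let $h_t=(s_1,a_1,\dots,s_t)$. The cumulative advantage of $u$ under $P_r$ is

$$
Z_u=\sum_{t=1}^T\Big(\mathbb E_r[u(\tau)\mid h_t,a_t]-\mathbb E_r[u(\tau)\mid h_t]\Big).
$$

We use the following identities from SK (Lemma A.10 and Corollary A.11):

$$
DJ^\star(r)[u]=\mathbb E_r[u(\tau)],\qquad D^2J^\star(r)[u,u]=\frac{\mathbb E_r[Z_u^2]}{\beta},\qquad D^3J^\star(r)[u,u,u']=\frac{\mathbb E_r[Z_u^2Z_{u'}]}{\beta^{2}}, \tag{1}
$$

$$
\beta D_{\mathsf{KL}}(P_r,P_{r+u})=J^\star(r+u)-J^\star(r)-DJ^\star(r)[u]. \tag{2}
$$

### 2.3 Min-Max-IRL

We observe i.i.d. trajectories $\tau^1,\dots,\tau^n$ from the law $P^{\mathsf E}$ of an arbitrary Markov policy $\pi^{\mathsf E}$. The population and empirical risks are

$$
L(r)=J^\star(r)-\mathbb E^{\mathsf E}[r(\tau)],\qquad \hat L(r)=J^\star(r)-\frac1n\sum_{i=1}^n r(\tau^i).
$$

With $H(\pi^{\mathsf E})$ denoting the expert's causal entropy, Corollary A.7 of SK gives

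$$
\beta D_{\mathsf{KL}}(P^{\mathsf E},P_r)=L(r)-\beta H(\pi^{\mathsf E}). \tag{3}
$$

## 3 Structural Results

### 3.1 Logistic Representation

Our main result describes the optimal value on an entire line of rewards.

**Theorem 3.1.** *Let $r,u$ be rewards and let $B>0$. Suppose that $u(\tau)\in[c,c+B]$ almost surely under every Markov policy. Then, with $\kappa=2$, there is a unique probability measure $\nu$ on $[0,1]$ such that*

$$
J^\star(r+xu)=J^\star(r)+cx+\frac\beta\kappa\int\log\Big(1-p+p\,e^{\kappa Bx/\beta}\Big)\,\nu(dp)\qquad\text{for all }x\in\mathbb R. \tag{4}
$$

*If $\mathbb P_1,\dots,\mathbb P_{T-1}$ are deterministic, the same holds with $\kappa=1$.*

The right-hand side of (4) is itself an optimal value. Consider the one-step MDP whose state $p$ is drawn from $\kappa^{-1}\nu+(1-\kappa^{-1})\delta_0$, and whose action space is $[0,1]$ with Lebesgue measure. Give it the rewards

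$$
\tilde r\equiv J^\star(r),\qquad \tilde u(p,a)=c+\kappa B\,\mathbf 1\{a<p\}.
$$

Its optimal value at $\tilde r+x\tilde u$ is (4). We call it a *logistic bandit*, since the log-odds of earning the high reward are affine in $x$. Thus the restrictions of optimal values to lines are precisely the values of logistic bandits.

*Proof sketch for Theorem 3.1.* Normalize to $\beta=B=1$ and $c=0$. We run the soft Bellman recursion with a complex multiplier $z=x+iy$, where $0\le y<\pi$.

Transitions average values, so they keep the imaginary part in $[0,y]$. Actions average exponentials of values. These lie in a convex sector of angle $y$, so their average is nonzero and its logarithm again has imaginary part in $[0,y]$. The value $f$ therefore extends to the strip $|\operatorname{Im}z|<\pi$, whatever the horizon. The triangle inequality also gives $\operatorname{Re}f(x+iy)\le f(x)$.

A reflection argument turns this inequality into $\operatorname{Im}f'\ge0$ on the strip $0<y<\pi/2$. Halving the strip is the source of the factor two. Nevanlinna's representation then writes $f'$ as a mixture of logistic curves. The full proof is in Appendix B. $\square$

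The analytic tools come from other areas. The sector argument underlies the stability of operator means under arithmetic and geometric averaging (Kubo & Ando, 1980; Schilling et al., 2012). The reflection step follows the treatment of zero-free generating functions by Michelen & Sahasrabudhe (2019) and Eremenko & Fryntov (2021). Our observation is that the soft Bellman recursion preserves both properties these arguments need, although $e^f$ need not be a moment generating function.

**Corollary 3.2.** *In Theorem 3.1 with $\kappa=2$, let $R=B/\beta$, $j(x)=J^\star(r+xu)$, and $p_x=pe^{2Rx}/(1-p+pe^{2Rx})$. For all $x,x'\in\mathbb R$:*

1. *(Expected return)* $\ \mathbb E_{r+xu}[u(\tau)]=c+B\int p_x\,\nu(dp)$.
2. *(KL divergence)* $\ D_{\mathsf{KL}}(P_{r+xu},P_{r+x'u})=\frac12\int\mathrm{kl}(p_x,p_{x'})\,\nu(dp)$.
3. *(Self-concordance of every order)* $\ |j^{(k)}(x)|\le9\,(k-2)!\,(2R)^{k-2}\,j''(x)$ *for all $k\ge3$.*

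To see the connection with logistic regression, put $w=2Bx/\beta$ and $\bar y=(\mathbb E^{\mathsf E}[u(\tau)]-c)/B\in[0,1]$. Then (4) becomes

$$
L(r+xu)-L(r)=\frac\beta2\int\Big[\log(1-p+pe^{w})-\bar y\,w\Big]\,\nu(dp).
$$

The integrand is the change in logistic loss for the label $\bar y$ when $w$ is added to the logit of $p$. The same formula holds for $\hat L$ with the empirical mean in place of $\mathbb E^{\mathsf E}$.

Parts 1 and 2 also show that every trade-off curve between return and KL divergence traced by a soft-optimal policy is traced by a logistic bandit. We stress that $\nu$ depends on the line. The theorem equates values and KL divergences, and does not identify the trajectory laws themselves.

### 3.2 Sharp Self-Concordance

Differentiating (4) gives $|j'''|\le\kappa R\,j''$. For deterministic transitions, the resulting constant one is optimal, as a Bernoulli reward with small mean shows. For general dynamics we can also identify the best constant.

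**Theorem 3.3.** *Let $c_\star$ be the smallest constant such that*

$$
\big|D^3J^\star(r)[u,u,u]\big|\le c_\star\,\frac{\operatorname{sp}(u)}{\beta}\,D^2J^\star(r)[u,u] \tag{5}
$$

*for all MDPs, all horizons, all $\beta>0$, and all rewards $r,u$. Then $c_\star=\frac32v(0)$, where $v$ is the solution of*

$$
(\alpha+v-2\alpha v)\,\frac{dv}{d\alpha}=2v^2-v-\alpha,\qquad v(1)=1, \tag{6}
$$

*constructed in Lemma C.1. In particular, $1.035\le c_\star\le1.065$.*

Stochastic dynamics thus strictly increase the constant, but by at most $6.5\%$. It also follows that Theorem 3.1 fails in general for every $\kappa<c_\star$.

*Proof sketch for Theorem 3.3.* By (1), we must compare $\mathbb E_r[Z_u^3]$ with $\mathbb E_r[Z_u^2]$. The conditional mean of the return is a bounded martingale, and $Z_u$ collects its increments at action steps. The pair formed by this martingale and the running advantage moves horizontally at transitions and diagonally at actions. We construct a majorant of the cubic that is concave in both directions. It consists of two ruled surfaces, and (6) describes the curve along which they meet. Zigzagging along this curve produces MDPs that approach the bound. See Appendix C. $\square$

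This is the method of Burkholder (1984), which Choi (1992) applied to $\{0,1\}$-valued martingale transforms. The finiteness of $c_\star$ is in line with classical BMO theory (Garsia, 1973). Our majorant is an instance of the "herringbone" construction of Vasyunin & Zatitskii (2024), whose examples include cubic boundary data. We verify its properties directly.

### 3.3 Lines Versus Planes

SK (Proposition D.2) bound a mixed third derivative, which controls how the entire Hessian varies. Their factor $T$ cannot be reduced.

**Theorem 3.4.** *For each horizon $T$, the smallest constant $C_T$ such that*

$$
\big|D^3J^\star(r)[u,u,u']\big|\le C_T\,\frac{\operatorname{sp}(u')}{\beta}\,D^2J^\star(r)[u,u]
$$

*for all MDPs of horizon $T$ and all rewards $r,u,u'$ is $C_T=T$.*

*Consequently, for every $K<T$ there are an MDP of horizon $T$ and rewards $u,u'$ of span one with the following property. If an MDP of horizon $\tilde T$, with the same $\beta$, satisfies*

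$$
\tilde J^\star(\tilde r+x\tilde u+x'\tilde u')=J^\star(xu+x'u')\qquad\text{for all }x,x'\in\mathbb R,
$$

*then $\tilde T\operatorname{sp}(\tilde u')\ge K$.*

The proof, in Appendix C.4, uses a chain of unlikely actions and transitions, similar in spirit to the coverage example of Liu (2026). A one-step problem can therefore reproduce any line at twice the reward range, while a plane can require essentially $T$ times the range. A horizon-free analysis of Min-Max-IRL cannot rely on the usual comparison of Hessians in the Loewner order.

## 4 Statistical Guarantees

### 4.1 Setup

Let $r_{t,\theta}=\langle\theta,\phi_t\rangle$ with bounded measurable features $\phi_t:\mathcal S\times\mathcal A\to\mathbb R^d$, and let $\Theta=\{\theta:\|\theta\|\le B_\theta\}$. We write $\theta$ in place of $r_\theta$ and set $\phi(\tau)=\sum_t\phi_t(s_t,a_t)$. Let $\theta_\star$ and $\hat\theta$ minimize $L$ and $\hat L$ over $\Theta$.

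**Assumption 4.1.** We have $\|\phi(\tau)\|\le B_\phi$ almost surely under every Markov policy, and $\mathsf H_\star:=\nabla^2J^\star(\theta_\star)\succeq\lambda_\star I_d$ for some $\lambda_\star>0$.

This is implied by Assumptions 4.1 and 4.2 of SK. For $\delta\in(0,1)$, define

$$
d_\star=\operatorname{tr}\big(\mathsf H_\star^{-1}\operatorname{Cov}_{P^{\mathsf E}}[\phi(\tau)]\big),\qquad
\varepsilon_n=\frac{4d_\star\log(2/\delta)}{n}+\frac{32B_\phi^2\log^2(2/\delta)}{\lambda_\star n^2},
$$

$$
S=\frac{4B_\theta B_\phi}{\beta},\qquad
n_0=\frac{160B_\phi^2}{\beta\lambda_\star}\max\Big\{\frac{d_\star}{\beta},1\Big\}\log\frac2\delta .
$$

### 4.2 Upper Bound for Min-Max-IRL

**Theorem 4.2.** *Let Assumption 4.1 hold. Set $\Gamma=2$ if $n\ge n_0$, and $\Gamma=1+c_\star S$ otherwise. With probability at least $1-\delta$, the following hold:*

1. *(Parameter error)* $\ \|\hat\theta-\theta_\star\|_{\mathsf H_\star}^2\le\Gamma^2\varepsilon_n$.
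2. *(Excess KL risk)* $\ D_{\mathsf{KL}}(P^{\mathsf E},P_{\hat\theta})\le D_{\mathsf{KL}}(P^{\mathsf E},P_{\theta_\star})+\Gamma\varepsilon_n/\beta$.
3. *(Hellinger oracle inequality)*
$$
D_{\mathsf H}^2(P^{\mathsf E},P_{\hat\theta})\le78(1+S)\inf_{\theta\in\Theta}D_{\mathsf H}^2(P^{\mathsf E},P_\theta)+4\Gamma\varepsilon_n/\beta .
$$
4. *(Equivalences) If $n\ge n_0$, then*
$$
D_{\mathsf H}^2(P_{\theta_\star},P_{\hat\theta})\asymp D_{\mathsf{KL}}(P_{\theta_\star},P_{\hat\theta})\asymp D_{\mathsf{KL}}(P_{\hat\theta},P_{\theta_\star})\asymp\beta^{-1}\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}.
$$

Theorem 4.4 of SK gives Parts 1, 2 and 4, up to constants, under a condition involving an almost sure bound on the cumulative feature advantage. That bound is of order $TB_\phi$ in general, and the example in Appendix C.4 attains this order. Their condition then has $\max\{T^2d_\star/\beta,\,T\}$ where $n_0$ has $\max\{d_\star/\beta,\,1\}$. For small $n$, their global bound has a factor of order $1+TS$ where ours has $1+c_\star S$. The quantities $B_\phi$, $\lambda_\star$ and $d_\star$ may still depend on $T$ in a given problem.

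Part 3 remains informative when every model is at infinite KL divergence from the expert. The corresponding bounds for maximum likelihood multiply the approximation error by the largest log-density ratio between the expert and the comparator (Rohatgi et al., 2025; SK, Theorem F.4). That quantity can grow with $T$ or be infinite.

*Proof sketch for Theorem 4.2.* For Parts 1 and 2, we follow the localization argument of Ostrovskii & Bach (2021) and SK. It uses curvature only on the segment from $\theta_\star$ to $\hat\theta$, and only in the direction of that segment, so (5) suffices. Parts 3 and 4 need a substitute for bounded density ratios. We stop the log-likelihood ratio when it becomes large and replace its remainder by a bounded variable with the same mean under every policy. See Appendix D. $\square$

### 4.3 Lower Bound

The approximation factor in Part 3 has the right order.

**Proposition 4.3.** *There is a universal $c_0>0$ such that, for arbitrarily large $S$, some one-step problem satisfying Assumption 4.1 has*

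$$
D_{\mathsf H}^2(P^{\mathsf E},P_{\theta_\star})\ge c_0\qquad\text{and}\qquad\inf_{\theta\in\Theta}D_{\mathsf H}^2(P^{\mathsf E},P_\theta)\le\frac1{c_0S}.
$$

Since $\hat\theta\to\theta_\star$ in probability, no factor of smaller order than $S$ is possible for Min-Max-IRL. The proof is in Appendix D.3.

## 5 Conclusion

Along a line of rewards, the optimal value of any entropy-regularized MDP is that of a logistic bandit with twice the reward range. Stochastic dynamics increase the self-concordance constant by the factor $c_\star$ along lines and by the factor $T$ for mixed derivatives. The guarantees of Min-Max-IRL depend only on the former.

Two questions remain open. The smallest factor $\kappa$ for which (4) always holds lies in $[c_\star,2]$, and we have not determined it. We also lack a description of the optimal values that arise on planes, which by Theorem 3.4 must involve the horizon.

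## A MDP Preliminaries

Fix $r,u,c,B$ as in Theorem 3.1 and put $R=B/\beta$. Let $G(\tau)$ be $(u(\tau)-c)/B$ clipped to $[0,1]$. For $z\in\mathbb R$, define functions of the history backward in time by

$$
Y_T(z)=zG,\qquad X_t(z)=\operatorname{Log}\int e^{Y_t(z)}\,\pi^\star_{t,r}(da_t\mid s_t),\qquad Y_{t-1}(z)=\int X_t(z)\,\mathbb P_{t-1}(ds_t\mid s_{t-1},a_{t-1}). \tag{7}
$$

Here $X_t$ depends on $h_t$, and $Y_t$ on $(h_t,a_t)$. For $t=1$ the last integral is against $\mathbb P_0$, so $f(z):=Y_0(z)$ is deterministic. This is a history-dependent form of the residual Bellman recursion of Li et al. (2023). By induction, all $X_t(z)$ and $Y_t(z)$ lie between $0$ and $z$.

**Lemma A.1.** *For every $x\in\mathbb R$,*

$$
\beta f(Rx)=J^\star(r+xu)-J^\star(r)-cx .
$$

*Moreover, almost surely under every Markov policy, $e^{Y_t(Rx)-X_t(Rx)}$ is the ratio of the densities of $\pi^\star_{t,r+xu}$ and $\pi^\star_{t,r}$ at $(s_t,a_t)$.*

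*Proof.* First omit the clipping, and let $b_t=x\sum_{k<t}u_k(s_k,a_k)-cx$. Backward induction using the Bellman equations gives

$$
\beta Y_t(Rx)=b_t+(Q_{t,r+xu}-Q_{t,r})(s_t,a_t),\qquad \beta X_t(Rx)=b_t+(V_{t,r+xu}-V_{t,r})(s_t).
$$

Both claims follow. A Markov policy that switches to $\pi^\star_r$ at a fixed time is again Markov, and clipping changes $G$ only on a null set of that policy. Hence clipping leaves $f$ unchanged, and leaves $X_t$ and $Y_t$ unchanged almost surely under every Markov policy. $\square$

By (1), $f'$ is nondecreasing on $\mathbb R$ and takes values in $[0,1]$.

## B Logistic Representation

### B.1 Complex Rewards

Let $\Omega=\{z\in\mathbb C:|\operatorname{Im}z|<\pi\}$.

**Lemma B.1.** *The recursion (7) is well defined for $z\in\Omega$. Let $F$ be one of the $X_t$ or $Y_t$ at a fixed history, and let $k\le T$ be the number of action integrals used to define it. Then $F$ is holomorphic on $\Omega$, and $F(\bar z)=\overline{F(z)}$. For $x\in\mathbb R$ and $0\le y<\pi$,*

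$$
0\le\operatorname{Im}F(x+iy)\le y,\qquad F(x)+k\log\cos(y/2)\le\operatorname{Re}F(x+iy)\le F(x). \tag{8}
$$

*Proof.* The claims hold for $Y_T=zG$. Together with $|F(x)|\le|x|$ and conjugate symmetry, (8) bounds $F$ on compact subsets of $\Omega$, uniformly over histories. The integrals in (7) therefore preserve holomorphy. Integration against a transition kernel also preserves (8) and the symmetry.

For an action step, let $I(z)=\int e^{Y_t(z)}\,d\pi^\star_{t,r}$ with $z=x+iy$. The integrand lies in the closed convex sector $\{0\le\arg\le y\}$, and hence so does $I(z)$. Moreover,

$$
\cos(y/2)\int e^{\operatorname{Re}Y_t(z)}\,d\pi^\star_{t,r}\le\operatorname{Re}\big(e^{-iy/2}I(z)\big)\le|I(z)|\le\int e^{\operatorname{Re}Y_t(z)}\,d\pi^\star_{t,r}.
$$

In particular, $I(z)\notin(-\infty,0]$, and by symmetry this holds throughout $\Omega$. So $X_t=\operatorname{Log}I$ is holomorphic, with imaginary part in $[0,y]$. Inserting (8) for $Y_t$ into the display and taking logarithms gives (8) for $X_t$, with $k$ increased by one. $\square$

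The strip cannot be widened, since $\log((1+e^z)/2)$ is singular at $i\pi$.

**Lemma B.2.** *We have $\operatorname{Im}f'(x+ib)\ge0$ for all $x\in\mathbb R$ and $0<b<\pi/2$. If $\mathbb P_1,\dots,\mathbb P_{T-1}$ are deterministic, this holds for $0<b<\pi$.*

*Proof.* Fix $b\in(0,\pi/2)$. On the strip $0\le y\le b$, define

$$
g(x,y)=\operatorname{Re}f(x+iy)-\operatorname{Re}f\big(x+i(2b-y)\big).
$$

This function is harmonic in a neighborhood of the strip. By (8), it satisfies $|g|\le-T\log\cos b$ and $g(x,0)\ge0$. Also, $g(x,b)=0$.

For $\epsilon>0$, the harmonic function $g+\epsilon\cosh x\cos y$ is nonnegative on both boundary lines and tends to $+\infty$ as $|x|\to\infty$. By the minimum principle, it is nonnegative on the strip. Letting $\epsilon\downarrow0$ gives $g\ge0$. Since $g$ vanishes at $y=b$,

$$
0\ge\partial_yg(x,b)=-2\operatorname{Im}f'(x+ib).
$$

For deterministic transitions, (7) reduces to $X_1(z)=\operatorname{Log}\mathbb E_r[e^{zG}\mid s_1]$. Let $\tilde G$ be a conditionally independent copy of $G$ given $s_1$. Symmetrization gives, at $z=x+ib$,

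$$
\operatorname{Im}X_1'(z)=\frac{\mathbb E_r\big[e^{x(G+\tilde G)}(G-\tilde G)\sin\big(b(G-\tilde G)\big)\,\big|\,s_1\big]}{2\,\big|\mathbb E_r[e^{zG}\mid s_1]\big|^2}.
$$

This is nonnegative for $0<b<\pi$ because $|G-\tilde G|\le1$. Integrating over $s_1$ completes the proof. $\square$

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

We use the following form of Nevanlinna's representation.

**Lemma B.3** (Schilling et al., 2012, Theorem 6.2). *Let $\Phi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with a finite limit at $0+$. Suppose that $\operatorname{Im}\Phi(\zeta)\ge0$ whenever $\operatorname{Im}\zeta>0$. Then*

$$
\Phi(\zeta)=b_0+b_1\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+t}\,\omega(dt)
$$

*for some $b_0,b_1\ge0$ and some nonnegative measure $\omega$.*

*Proof of Theorem 3.1.* Take $\kappa=2$ in general and $\kappa=1$ for deterministic transitions. Let $\Phi(\zeta)=f'(\kappa^{-1}\operatorname{Log}\zeta)$. On $(0,\infty)$, this function is nondecreasing with values in $[0,1]$. By Lemmas B.1 and B.2, it satisfies the remaining hypotheses of Lemma B.3. Letting $\zeta\to\infty$ shows that $b_1=0$ and $b_0+\omega((0,\infty))\le1$.

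Let $\nu$ be the image of $\omega$ under $t\mapsto p=1/(1+t)$, with additional mass $b_0$ at $1$ and the remaining mass at $0$. Then

$$
f'(x)=\int\frac{pe^{\kappa x}}{1-p+pe^{\kappa x}}\,\nu(dp).
$$

Integrating from $f(0)=0$ and applying Lemma A.1 gives (4).

The Taylor coefficients of $\zeta\mapsto\int\log(1+p(\zeta-1))\,\nu(dp)$ at $\zeta=1$ determine all moments of $\nu$. This proves uniqueness. $\square$

*Proof of Corollary 3.2.* Part 1 follows by differentiating (4) and using (1). Part 2 follows from (2), since the Bregman divergence of $w\mapsto\log(1-p+pe^w)$ is the Bernoulli KL divergence.

For Part 3, we have $j''(x)=2RB\int p_x(1-p_x)\,\nu(dp)$. For $p\in(0,1)$, the integrand equals $\frac14\psi(2Rx+\log\frac p{1-p})$, where $\psi(w)=\cosh^{-2}(w/2)$. For real $w$ and complex $|\zeta|\le1$,

$$
\Big|\frac{\cosh((w+\zeta)/2)}{\cosh(w/2)}-1\Big|\le|\cosh(\zeta/2)-1|+|\sinh(\zeta/2)|\le e^{1/2}-1<\frac23 .
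$$

Thus $|\psi(w+\zeta)|\le9\psi(w)$, and Cauchy's estimate gives $|\psi^{(k-2)}(w)|\le9(k-2)!\,\psi(w)$. Differentiating under the integral proves the claim. $\square$

## C Self-Concordance Constants

### C.1 The Gluing Curve

**Lemma C.1.** *Equation (6) has a solution $v$ that is smooth on $[0,1)$, continuous on $[0,1]$, and satisfies*

$$
0.22\,\xi+0.07\,\xi^2\le1-v(1-\xi)\le0.24\,\xi+0.07\,\xi^2\qquad\text{for }0\le\xi\le1 .
$$

*In particular, $v(0)\in[0.69,0.71]$, and $\alpha<v(\alpha)<1$ for $\alpha\in[0,1)$.*

*Proof.* With $y(\xi)=1-v(1-\xi)$, the equation becomes $\mathcal E[y]=0$, where

$$
\mathcal E[y]=(\xi+y-2\xi y)\,y'-(\xi-3y+2y^2).
$$

Denote the two stated bounds by $y_-$ and $y_+$. Expanding gives

$$
10^4\,\mathcal E[y_-]/\xi=-716+2026\xi-1442\xi^2-294\xi^3,
$$

$$
10^4\,\mathcal E[y_+]/\xi=(1-\xi)(176+1876\xi+294\xi^2).
$$

The first expression is negative for $\xi\ge0$, because $2026^2<4\cdot716\cdot1442$. The second is positive for $0\le\xi<1$.

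Between the two curves, $\xi+y-2\xi y\ge0.69\,\xi$ and $|\xi-3y+2y^2|\le\xi$. A solution started between them at $\xi=\epsilon>0$ therefore stays between them up to $\xi=1$, and has slope at most $2$ in absolute value. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(0,1]$ as $\epsilon\downarrow0$. The limit is the required solution. $\square$

For $\alpha\in[0,1]$, write $v=v(\alpha)$ and define

$$
w_\alpha=\alpha v-\frac{\alpha+v}2,\qquad z_\alpha=w_\alpha+\alpha,\qquad k_\alpha=3\alpha v .
$$

Let $N=\alpha+v-2\alpha v$, and let dots denote derivatives in $\alpha$. Equation (6) gives

$$
\dot w=\frac{\alpha(v-\alpha)}N,\qquad\dot z=\frac{(1-\alpha)(v+\alpha)}N,\qquad\dot k=\frac{3(v^2-\alpha^2)}N. \tag{9}
$$

Hence $w_\alpha$ increases strictly from $z_0=-v(0)/2$ to $0$, and $z_\alpha$ increases strictly from $z_0$ to $1$. Directly from the definitions,

$$
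2k-6z=3(v-\alpha),\qquad2k-6w=3(v+\alpha),\qquad\Lambda:=3w^2+\alpha k=3z^2+(1-\alpha)k. \tag{10}
$$

Define $A$ on $[z_0,1]$ and $C$ on $[z_0,0]$ by

$$
A(z_\alpha)=\alpha\Lambda-(z_\alpha^3-w_\alpha^3),\qquad C(w_\alpha)=\Lambda-A(z_\alpha).
$$

By (9) and (10), $\alpha\dot k=(2k-6w)\dot w$. Since $\dot z=\dot w+1$, this gives $\dot\Lambda=k(\dot z+\dot w)$. Therefore

$$
\frac{d}{d\alpha}A(z_\alpha)=\Lambda+(\alpha k-3z^2)\dot z+\Lambda\dot w=(\Lambda+\alpha k-3z^2)\dot z=k\dot z,
$$

and $\frac{d}{d\alpha}C(w_\alpha)=k\dot w$. For $0<\alpha<1$, we conclude that

$$
A'(z_\alpha)=C'(w_\alpha)=k_\alpha,\qquad A''(z_\alpha)=\frac{3(v-\alpha)}{1-\alpha},\qquad C''(w_\alpha)=\frac{3(v+\alpha)}{\alpha}. \tag{11}
$$

At the endpoints, $A(z_0)=A'(z_0)=0$, $C(0)=1$ and $C'(0)=3$. We obtain $C^1$ extensions by setting $A(z)=0$ for $z\le z_0$, and $C(w)=3w^2+3w+1$ for $w\ge0$.

### C.2 The Majorant

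On $[0,1]\times\mathbb R$, with $w=z-m$, define

$$
U(m,z)=\begin{cases}z^3+(1-m)A(z),&z\le z_m,\\ w^3+m\,C(w),&z\ge z_m.\end{cases}
$$

We call the direction $(1,0)$ horizontal and the direction $(1,1)$ diagonal.

**Lemma C.2.** *The function $U$ is continuous, is $C^1$ for $0<m<1$, and is concave on horizontal and on diagonal lines. It satisfies $U(m,z)\ge z^3$, with equality if $m\in\{0,1\}$ or $z\le z_0$.*

*Proof.* The two formulas agree at $(\alpha,z_\alpha)$ by the definitions of $A$ and $C$. By (10) and (11), both have horizontal derivative $-A(z_\alpha)$ and diagonal derivative $C(w_\alpha)$ there. This proves the regularity claims. Each horizontal or diagonal line meets the gluing curve at most once, so it suffices to check concavity on each piece.

Below the curve, $U$ is horizontally affine. Its second diagonal derivative is $6z-2A'(z)+(1-m)A''(z)$. For $z<z_0$, this equals $6z<0$. For $z=z_\alpha$ with $0<\alpha\le m<1$, it equals

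$$
3(v-\alpha)\Big(\frac{1-m}{1-\alpha}-1\Big)\le0 .
$$

Above the curve, $U$ is diagonally affine. Its second horizontal derivative is $6w-2C'(w)+mC''(w)$. For $w>0$, this equals $6(m-1-w)\le0$. For $w=w_\alpha$ with $0<m\le\alpha<1$, it equals

$$
3(v+\alpha)\Big(\frac m\alpha-1\Big)\le0 .
$$

The cases of equality follow from the formulas. Horizontal concavity then gives $U\ge z^3$ everywhere. $\square$

### C.3 Proof of Theorem 3.3

*Upper bound.* If $\operatorname{sp}(u)=0$, then $Z_u=0$ and there is nothing to prove. Otherwise, shift and scale $u$ so that its return lies in $[0,1]$.

Reveal $s_1,a_1,s_2,\dots$ one at a time under $P_r$. Let $M$ be the conditional mean of $u(\tau)$, and let $Z$ be the running sum of its increments at action steps. The martingale $(M,z_0+Z)$ moves horizontally or diagonally at each step. Lemma C.2 and Jensen's inequality give

$$
\mathbb E_r[(z_0+Z_u)^3]\le\mathbb E_r\big[U(u(\tau),z_0+Z_u)\big]\le U\big(\mathbb E_r[u(\tau)],z_0\big)=z_0^3 .
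$$

Since $\mathbb E_r[Z_u]=0$, this says that $\mathbb E_r[Z_u^3]\le-3z_0\,\mathbb E_r[Z_u^2]$. Applying the same argument to $-u$ and using (1), we obtain $c_\star\le-3z_0=\frac32v(0)$.

*Lower bound.* Consider finite binary trees with branching probabilities and leaf labels in $[0,1]$. Each internal node is marked as an action node or a chance node.

Every such tree is an MDP with $\mathcal A=[0,1]$, Lebesgue reference measure and $r=0$, so that $\pi^\star_r$ is uniform. At an action node, the successor is determined by thresholding the action. At a chance node, it is random and independent of the action. Leaves are absorbing, and $u$ pays the label at the final time.

Let $U_*(m,z)$ be the supremum of $\mathbb E[(z+Z_u)^3]$ over trees with mean label $m$. Joining two trees under a chance node shows that $U_*$ is horizontally concave. Joining them under an action node shows that it is diagonally concave. The one-leaf tree and the argument above give $z^3\le U_*\le U$. Thus $\Delta=U-U_*$ is nonnegative and vanishes for $m\in\{0,1\}$.

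We claim that $\Delta(\alpha,z_\alpha)=0$ for $0<\alpha<1$. Take $\alpha'>\alpha$ close to $\alpha$, and let $\epsilon=w_{\alpha'}-w_\alpha$. The point $(\alpha-\epsilon,z_\alpha)$ lies on the diagonal segment from $(0,w_{\alpha'})$ to $(\alpha',z_{\alpha'})$. On this segment $U$ is affine, so $\Delta$ is convex, and $\Delta$ vanishes at the left end. Hence

$$
\Delta(\alpha-\epsilon,z_\alpha)\le\Delta(\alpha',z_{\alpha'}).
$$

Next, let $\tilde U(m)=z_\alpha^3+(1-m)A(z_\alpha)$ be the tangent to $U(\cdot,z_\alpha)$ at $\alpha$. The function $\tilde U-U_*(\cdot,z_\alpha)$ is convex, nonnegative and zero at $m=1$, so it is nonincreasing. Therefore

$$
\Delta(\alpha,z_\alpha)\le\tilde U(\alpha-\epsilon)-U_*(\alpha-\epsilon,z_\alpha)\le\Delta(\alpha',z_{\alpha'})+o(\alpha'-\alpha).
$$

The error is uniform on compact subintervals of $(0,1)$, because $U$ is $C^1$ and $w_\alpha$ is smooth. Summing over fine partitions shows that $\alpha\mapsto\Delta(\alpha,z_\alpha)$ is nondecreasing. It is at most $(1-\alpha)A(z_\alpha)$, which tends to zero as $\alpha\uparrow1$. This proves the claim.

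By (11), $A(z_\alpha)>0$ for $\alpha>0$, so $U_*(\alpha,z_\alpha)>z_\alpha^3$ for $0<\alpha<1$. Some tree therefore satisfies $\mathbb E[Z_u^3]>-3z_\alpha\mathbb E[Z_u^2]$. Letting $\alpha\downarrow0$ gives $c_\star\ge-3z_0$. The numerical bounds follow from Lemma C.1. $\square$

### C.4 Proof of Theorem 3.4

Each of the $T$ terms of $Z_{u'}$ is at most $\operatorname{sp}(u')$ in absolute value. By (1), $C_T\le T$.

For the converse, fix $\epsilon\in(0,1/6)$. Take $\mathcal A=[0,1]$ with Lebesgue measure and $r=0$. There are three states, *live*, *won* and *lost*, and the last two are absorbing. The process starts live. From there, an action $a\ge\epsilon$ leads to lost. An action $a<\epsilon$ leads to live with probability $\epsilon$, and to won otherwise.

Let $E=\{s_T=\text{live},\ a_T<\epsilon\}$. Define the terminal rewards

$$
u(\tau)=\mathbf 1_E,\qquad u'(\tau)=\mathbf 1_E+\mathbf 1\{s_T=\text{won}\}.
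$$

Both have span one.

On $E$, the conditional mean of $u'(\tau)$ is at most $\epsilon$ before each action and at least $1-\epsilon$ after it. Hence $Z_{u'}\ge T(1-2\epsilon)$ on $E$. Also on $E$, every term of $Z_u$ is nonnegative and the last is $1-\epsilon$, so $Z_u\ge1-\epsilon$.

Orthogonality of martingale increments gives $\mathbb E_r[Z_u^2]\le\operatorname{Var}(\mathbf 1_E)\le P_r(E)$. The probability measure proportional to $Z_u^2\,dP_r$ therefore gives $E$ mass at least $1-2\epsilon$. Since $Z_{u'}\ge-T$,

$$
\frac{\mathbb E_r[Z_u^2Z_{u'}]}{\mathbb E_r[Z_u^2]}\ge T(1-2\epsilon)^2-2\epsilon T\ge T(1-6\epsilon).
$$

Letting $\epsilon\downarrow0$ proves that $C_T=T$.

For the second claim, choose $\epsilon$ with $T(1-6\epsilon)\ge K$. Two values that agree on the plane have the same derivatives at the origin. The upper bound, applied to the second MDP, then gives $\tilde T\operatorname{sp}(\tilde u')\ge K$. $\square$

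## D Statistical Guarantees

### D.1 A Substitute for Bounded Density Ratios

The next lemma uses a stopping-time truncation, in the spirit of the horizon-free analysis of behavioral cloning by Foster et al. (2024).

**Lemma D.1.** *For all rewards $r,u$ and every Markov expert, with $R=\operatorname{sp}(u)/\beta$,*

$$
D_{\mathsf{KL}}(P_r,P_{r+u})\le\frac2\beta\big(L(r+u)-L(r)\big)+38(1+R)\,D_{\mathsf H}^2(P^{\mathsf E},P_r).
$$

*In particular, $D_{\mathsf{KL}}(P_r,P_{r+u})\le38(1+R)\,D_{\mathsf H}^2(P_r,P_{r+u})$.*

*Proof.* If $R=0$, then $u(\tau)$ is constant and the claim is trivial. Otherwise, use Appendix A with $B=\operatorname{sp}(u)$ and $z=R$, so that $X_t,Y_t\in[0,R]$. Write $K=D_{\mathsf{KL}}(P_r,P_{r+u})$.

By Lemma A.1, $\ell_t=\sum_{k\le t}(Y_k-X_k)$ is the log-likelihood ratio of $P_{r+u}$ to $P_r$ up to $a_t$. Let $\sigma$ be the first time at which $|\ell_t|>R$, or $T$ if there is none. Define

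$$
W=\ell_\sigma+Y_T-Y_\sigma=RG-f(R)-\sum_{t=0}^{T-1}\mathbf 1\{t<\sigma\}(X_{t+1}-Y_t).
$$

The event $\{t<\sigma\}$ is known before $s_{t+1}$ is drawn. By (7), the last sum therefore has mean zero under every policy. Lemma A.1 and (2) give

$$
\mathbb E_r[W]=-K,\qquad\mathbb E^{\mathsf E}[W]=-\beta^{-1}\big(L(r+u)-L(r)\big). \tag{12}
$$

We have $|\ell_\sigma|\le2R$, and so $|W|\le3R$. We also have $|W|\le2|\ell_\sigma|$. Indeed, $W=\ell_\sigma$ if $\sigma=T$, and $|Y_T-Y_\sigma|\le R<|\ell_\sigma|$ otherwise.

Under $P_r$, the process $e^{\ell_t}$ is a martingale and $-\ell_t$ is a submartingale. Hence $\mathbb E_r[e^{\ell_\sigma}]=1$ and $\mathbb E_r[-\ell_\sigma]\le K$. The elementary inequality $x^2\le(2+|x|)(e^x-1-x)$ now gives

$$
\mathbb E_r[W^2]\le4\,\mathbb E_r[\ell_\sigma^2]\le8(1+R)K .
$$

Let $q$ and $p$ be densities of $P^{\mathsf E}$ and $P_r$ with respect to a common measure, and let $h=D_{\mathsf H}(P^{\mathsf E},P_r)$. Since $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p\,(\sqrt q-\sqrt p)$, the Cauchy–Schwarz inequality yields

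$$
\mathbb E^{\mathsf E}[W]-\mathbb E_r[W]\le3Rh^2+2h\sqrt{8(1+R)K}\le\frac K2+19(1+R)h^2 .
$$

Substituting (12) proves the first claim. For the second, take $\pi^{\mathsf E}=\pi^\star_{r+u}$, for which $L(r+u)\le L(r)$. $\square$

### D.2 Proof of Theorem 4.2

*Setup.* Let $\xi=\hat\theta-\theta_\star$ and $g=\frac1n\sum_i\phi(\tau^i)-\mathbb E^{\mathsf E}[\phi(\tau)]$. Put $\rho=\|\xi\|_{\mathsf H_\star}$ and $\eta=\|g\|_{\mathsf H_\star^{-1}}$. The vector Bernstein inequality, in the form of SK (Proposition D.10), states that with probability at least $1-\delta$,

$$
\eta\le\sqrt{\frac{2d_\star\log(2/\delta)}n}+\frac{4B_\phi\log(2/\delta)}{\sqrt{\lambda_\star}\,n}.
$$

We work on this event, on which $\eta^2\le\varepsilon_n$. By Assumption 4.1, $R=\operatorname{sp}(r_\xi)/\beta$ satisfies

$$
R\le\min\Big\{S,\ \frac{2B_\phi\,\rho}{\beta\sqrt{\lambda_\star}}\Big\}. \tag{13}
$$

*Part 1.* Let $j(x)=J^\star(\theta_\star+x\xi)$. Integrating (5) gives

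$$
e^{-c_\star Rx}\rho^2\le j''(x)\le e^{c_\star Rx}\rho^2\qquad\text{for }0\le x\le1. \tag{14}
$$

The first-order conditions at $\theta_\star$ and $\hat\theta$ give $j'(1)-j'(0)\le\langle\xi,g\rangle\le\rho\eta$. Since $\int_0^1e^{-bx}dx\ge1/(1+b)$ for $b\ge0$, it follows that

$$
\rho\le(1+c_\star R)\,\eta .
$$

By (13), this gives $\rho\le(1+c_\star S)\eta$ for every $n$.

Now suppose that $n\ge n_0$. Each term of $\varepsilon_n$ is then at most $\beta^2\lambda_\star/(40B_\phi^2)$. Hence (13) gives $c_\star R\,\eta\le2c_\star\rho/\sqrt{20}\le\rho/2$. Therefore $\rho\le2\eta$, and (13) in turn gives $c_\star R\le1$. In both cases $\rho\le\Gamma\eta$, which proves Part 1.

*Part 2.* Since $\hat L(\hat\theta)\le\hat L(\theta_\star)$,

$$
L(\hat\theta)-L(\theta_\star)\le\langle\xi,g\rangle\le\Gamma\varepsilon_n . \tag{15}
$$

Part 2 follows from (3).

*Part 3.* Fix $\theta\in\Theta$ and apply Lemma D.1 with $r=r_\theta$ and $u=r_{\hat\theta-\theta}$. Here $\operatorname{sp}(u)/\beta\le S$ and $L(\theta)\ge L(\theta_\star)$. By (15),

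$$
D_{\mathsf H}^2(P_\theta,P_{\hat\theta})\le D_{\mathsf{KL}}(P_\theta,P_{\hat\theta})\le2\Gamma\varepsilon_n/\beta+38(1+S)\,D_{\mathsf H}^2(P^{\mathsf E},P_\theta).
$$

Combine this with $D_{\mathsf H}^2(P^{\mathsf E},P_{\hat\theta})\le2D_{\mathsf H}^2(P^{\mathsf E},P_\theta)+2D_{\mathsf H}^2(P_\theta,P_{\hat\theta})$, and take the infimum over $\theta$.

*Part 4.* By (2) and Taylor's formula, the two KL divergences equal

$$
\beta^{-1}\int_0^1(1-x)\,j''(x)\,dx\qquad\text{and}\qquad\beta^{-1}\int_0^1x\,j''(x)\,dx .
$$

For $n\ge n_0$ we have $c_\star R\le1$, so (14) places both in $[e^{-1}\rho^2/(2\beta),\ e\rho^2/(2\beta)]$. The comparison with the squared Hellinger distance follows from the second claim of Lemma D.1. $\square$

### D.3 Proof of Proposition 4.3

Take $T=\beta=B_\theta=d=1$. Use one state and three actions with counting measure and features $0$, $1$ and $-N$, where $N\ge1$. Then $S=4N$.

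Let $m(\theta)$ be the mean feature under $P_\theta$, which is strictly increasing in $\theta$. Let the expert play the third action with probability

$$
\epsilon=\frac{m(1)-m(1/2)}{m(1)+N},
$$

and follow $P_1$ otherwise. Its mean feature is $m(1/2)$, so $\theta_\star=1/2$.

As $N\to\infty$, the laws $P_1$ and $P_{1/2}$ converge to two distinct laws on the first two actions, and their mean features converge. Hence $\epsilon=\mathcal O(1/N)$, and $D_{\mathsf H}^2(P^{\mathsf E},P_1)\le2\epsilon=\mathcal O(1/S)$. Meanwhile, $D_{\mathsf H}^2(P^{\mathsf E},P_{1/2})$ converges to a positive constant. $\square$
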